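\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\amb}{\mathfrak{a}}
\newcommand{\He}{\mathrm{He}}

\title{What the Green functions of the Gauss-net determine\\ about its renormalization flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Erbin, Lahoche and Ousmane Samary~\cite{ELS} have set up a non-perturbative renormalization group for the Gauss-net, a random network with one hidden layer and a Gaussian kernel. The microscopic action is unknown, and the Wetterich--Morris flow has to be inferred from the Green functions of the network. We ask how accurately this can be done when nothing is truncated and the Green functions of all orders are known exactly. We assume a nonzero bias variance, fix a finite set of inputs, let the width $N$ go to infinity, and allow every even probability measure with the right Green functions.

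For a single observed mode, or for a regulator proportional to the inverse propagator, the running vertices are ambiguous by $N^{-\theta+o(1)}$, with $\theta=\log(1+2/r)/(2\sigma_*^2)$. Here $r$ is the regulator in units of the inverse propagator and $\sigma_*^2$ is the largest variance of a preactivation. For Litim's regulator at any fixed positive scale, on a lattice of fixed spacing and large side $L$, the exponent lies between two constant multiples of $L^{-2}$, and even the sign of the running quartic coupling is undetermined. These lower bounds are realized by pairs of actions whose difference is uniformly as small as one wishes.

If the Green functions are instead known at every point of $\R^d$, and the regulator is positive definite on finitely many modes, the ambiguity of the running free energy drops to $\exp(-(1+o(1))\log^2N/(8\sigma_*^2))$.
\end{abstract}

\tableofcontents

\section{Introduction and outline}

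A randomly initialized neural network is a random function, whose law is close to Gaussian when the layers are wide~\cite{Neal}. Halverson, Maiti and Stoner~\cite{HMS} built on this fact a dictionary with quantum field theory, the NN-QFT correspondence. One measures the correlation functions of the output and adjusts the couplings of an action until they are reproduced. The procedure was made systematic, order by order in the inverse width $1/N$, in~\cite{DHMSS}.

Erbin, Lahoche and Ousmane Samary~\cite{ELS,ELS2} proposed to go beyond perturbation theory with the Wetterich--Morris form of the renormalization group (RG)~\cite{Wetterich,Morris}. They pointed out that the usual roles of the ultraviolet and the infrared are exchanged. The network supplies the endpoint $k=0$ of the flow, and the theory at $k>0$ must be inferred. They work with the Gauss-net on a finite lattice of inputs, and they truncate at sextic order so as to retain effects of size $1/N^2$. They expect a class of solutions, because only part of the infrared theory is known, and only with finite precision~\cite[Section~2.3.2]{ELS}. One may hope that this class shrinks to a point as the measurements improve and the truncation is lifted.

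In this paper we show that it does not, and we compute its size. We assume that the hidden biases have nonzero variance, and we let $N\to\infty$ with the inputs fixed. We consider all even probability measures that share every Green function of the observed modes with the network. Suppose first that the regulator is $r$ times the inverse propagator, which is automatic for one mode. Then the running vertices of these measures are spread over a range
\begin{equation}\label{eq:theta}
N^{-\theta(r)+o(1)},\qquad \theta(r):=\frac{1}{2\sigma_*^2}\log\Big(1+\frac2r\Big),
\end{equation}
where $\sigma_*^2$ is the largest variance of a preactivation over the inputs. The exponent is finite for every $r>0$ and tends to zero in the ultraviolet. Hence each order of the $1/N$ expansion stops being determined at an explicit finite scale.

For a general regulator that acts on the outermost input, we obtain upper and lower bounds of the same form, with two values of $r$. These bounds match up to a constant factor in the exponent for the setting of~\cite{ELS}, namely Litim's regulator on a lattice of fixed spacing and large side $L$. The exponent is then of order $L^{-2}$ at every fixed $k>0$. Any scheme whose only input is the Green functions on the lattice is subject to this bound, whatever its truncation.

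The finiteness of the data matters. If the Green functions are given on all of $\R^d$, and the regulator is positive definite on the observed modes, the ambiguity is smaller than every power of $N$. For the running free energy we find its sharp order in that case too.

The source of the effect is classical. A neuron of the Gauss-net is lognormal, and the lognormal law is not determined by its moments~\cite{Stieltjes,Heyde}. The closest earlier work we know in field theory is that of Carron~\cite{Carron}, on the information missing from the correlation functions of lognormal fields in cosmology. Our question is how much ambiguity survives the sum over $N$ neurons. The output then tends to a Gaussian, which is determined by its moments. Stieltjes' perturbation of the individual neurons has an effect below all orders in $1/N$ (Section~\ref{sec:continuum}), and the power law \eqref{eq:theta} needs a different construction.

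Two tools in the proofs are borrowed. The upper bound uses the estimate behind the Weyl circles of the moment problem~\cite{Akhiezer}. The lower bound starts from a Hermite function, a perturbation familiar from lower bounds for Gaussian mixtures~\cite{Kim}; geometric rates for finite moment matching also appear in~\cite{WuVerdu}.

Other limitations of finite-width network field theories were found in~\cite{Harvey,FerkoMutchler}. They concern reflection positivity and the other axioms of a quantum theory. Harvey~\cite{Harvey} also warns that an action obtained order by order need not be the exact one. Non-uniqueness for the linearized functional RG was studied by Morris~\cite{Morris22}, for flows run towards the infrared. To our knowledge, the accuracy of the inverse problem of~\cite{ELS} has not been determined before.

\paragraph{Outline.}
Section~\ref{sec:setting} defines the network, the theories compatible with it and their flows. Section~\ref{sec:finite} states the results for finitely many inputs and their consequences for truncations. Section~\ref{sec:continuum} treats the whole data-space. The proofs are collected in Appendix~\ref{app}.

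\section{Gauss-net, compatible theories and RG}\label{sec:setting}

\subsection{The network and its observed modes}

As in~\cite{ELS}, we drop the output bias. The Gauss-net of width $N$ on $\R^d$ is
\begin{equation}\label{eq:net}
f(x)=\frac{\sigma_W}{\sqrt N}\sum_{i=1}^N\epsilon_i\exp\big(b_i+w_i\cdot x-\sigma_b^2-s^2|x|^2\big),\qquad s^2:=\frac{\sigma_W^2}{d}.
\end{equation}
The parameters $\epsilon_i\sim\mathcal N(0,1)$, $b_i\sim\mathcal N(0,\sigma_b^2)$ and $w_i\sim\mathcal N(0,s^2I)$ are independent. We always assume $\sigma_W>0$ and $\sigma_b>0$. For every $N$, the $2$-point function is $\sigma_W^2e^{-s^2|x-x'|^2/2}$.

Let $\D\subset\R^d$ be a finite set of inputs. We observe the $M$ linear modes
\begin{equation}
F=\sum_{x\in\D}f(x)\,\beta_x\in\R^M,
\end{equation}
where the vectors $\beta_x$ are nonzero and span $\R^M$. For the full field on $\D$, the $\beta_x$ are the coordinate vectors. For the zero mode alone, $M=1$ and all $\beta_x$ are equal. The Gaussian kernel is strictly positive definite, so the propagator $\K:=\E FF^\top$ is invertible. We work with
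\begin{equation}
Y:=\K^{-1/2}F,
\end{equation}
and we write $\mu$ for its law. The free theory is the standard Gaussian measure $\gamma$ on $\R^M$, with density $\varphi$.

Choose an input $x_*\in\D$ of largest norm, and set
\begin{equation}
\sigma_*^2:=\sigma_b^2+s^2|x_*|^2,\qquad
\omega_*:=\frac{\K^{-1/2}\beta_{x_*}}{|\K^{-1/2}\beta_{x_*}|}.
\end{equation}

\subsection{The theory space}

\begin{definition}
A \emph{compatible theory} is an even probability measure $\mu'$ on $\R^M$ whose moments of all orders are finite and equal to those of $\mu$.
\end{definition}

All compatible theories have the same Green functions, and therefore the same 1PI couplings at $k=0$. When $\mu'$ has a density, its action is minus the logarithm of that density.

\begin{remark}
Exact matching cannot be achieved with polynomial actions whose leading part is positive definite. Such an action has finite exponential moments. On the other hand, at fixed $N$, a single neuron already gives $\E(\omega_*\cdot Y)^m\ge c^me^{\sigma_b^2m^2/2}$ for even $m$. We do not impose translation invariance either, since the $4$-point function of the Gauss-net does not have it~\cite{TASI}.
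\end{remark}

\subsection{Running vertices and their ambiguity}

A regulator at scale $k$ is a nonzero positive semidefinite matrix $R_k$. It adds $\frac12F\cdot R_kF$ to the action. Put $A:=\K^{1/2}R_k\K^{1/2}$. For a theory $\mu'$, define
\begin{equation}
Z_k[j]=\int e^{-\frac12y\cdot Ay+j\cdot y}\,d\mu'(y),\qquad
\Gamma_k[\Psi]=j\cdot\Psi-\log Z_k[j]-\tfrac12\Psi\cdot A\Psi,
\end{equation}
where $\Psi=\nabla\log Z_k[j]$. We read these formulas as formal power series; for invertible $A$ they are Taylor series of actual functions. The running vertices $\Gamma_k^{(2n)}[\mu']$ are the derivatives at $\Psi=0$, and $\Gamma_k^{(0)}=-\log Z_k[0]$ is the running free energy. Wherever $R_k$ is differentiable in $k$, they solve the untruncated Wetterich--Morris hierarchy.

\begin{definition}
The \emph{ambiguity} of the $2n$-point vertex at scale $k$ is
\begin{equation}
\amb_{2n}(k):=\sup_{\mu'\ \mathrm{compatible}}\big\|\Gamma_k^{(2n)}[\mu']-\Gamma_k^{(2n)}[\mu]\big\|,
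\end{equation}
for any fixed norm on tensors.
\end{definition}

We measure the strength of the regulator by two numbers $r$ and $r_*$:
\begin{equation}\label{eq:r}
r:=\|A\|,\qquad \frac1{1+r_*}:=\omega_*\cdot(I+A)^{-1}\omega_*.
\end{equation}
They satisfy $0\le r_*\le r$, and $r_*>0$ exactly when $R_k\beta_{x_*}\ne0$. They coincide if $A=rI$, that is, if $R_k=r\K^{-1}$.

\section{Flowing back from the infrared: finitely many inputs}\label{sec:finite}

\subsection{The exponent of the ambiguity}

Our main result is the following statement, in which $\theta$ is the function defined in \eqref{eq:theta}.

\begin{proposition}\label{prop:main}
Fix $\sigma_W,\sigma_b>0$, the inputs, the observed modes, the regulator and an integer $n\ge0$. The following hold as $N\to\infty$.
\begin{enumerate}
\item[(a)] For some constant $C$, we have $\amb_{2n}(k)\le(\log N)^C\,N^{-\theta(r)}$.
\item[(b)] Suppose $r_*>0$, and fix $\delta>0$. There are compatible theories $\mu^+$ and $\mu^-$ with $e^{-\delta}\le d\mu^\pm/d\mu\le e^\delta$ such that
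\begin{equation}\label{eq:lower}
\Gamma_k^{(2n)}[\mu^\pm]-\Gamma_k^{(2n)}[\mu]=\pm a_N\big(\omega_*^{\otimes2n}+o(1)\big),\qquad
a_N\asymp(\log N)^{n-1/4}N^{-\theta(r_*)},
\end{equation}
with $a_N>0$.
\item[(c)] For $n\ge2$, the vertex $\Gamma_k^{(2n)}[\mu]$ of the network itself is $O(1/N)$.
\end{enumerate}
In particular, if $A=rI$, then $\amb_{2n}(k)$ equals $N^{-\theta(r)}$ up to powers of $\log N$.
\end{proposition}

The mechanism can be described informally. One neuron contributes about $N^{-m/2}e^{\sigma_*^2m^2/2}$ to a Green function of order $m$. This is negligible for $m$ below $\log N/\sigma_*^2$ and dominant above. The Green functions of higher order thus describe rare configurations with one very large neuron, and say almost nothing about typical outputs. Typical outputs are constrained only by the first $\log N/\sigma_*^2$ moments. Since $m$ Gaussian moments fix the mean of $e^{-ry^2/2}$ to within about $(1+2/r)^{-m/2}$, we arrive at \eqref{eq:theta}.

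The proof of (b) follows this picture. We perturb the typical outputs by a Hermite function of degree $\log N/\sigma_*^2+O(1)$. We then cancel all the moments of the perturbation exactly, by a very small reweighting of the parameters.

\begin{remark}
The theories $\mu^\pm$ are themselves Gauss-nets of width $N$, with weakly dependent parameters. To realize them, multiply the Gaussian density of the parameters by $(d\mu^\pm/d\mu)(Y)$. Their actions differ from that of the original network by at most $\delta$ at every field configuration.
\end{remark}

\subsection{Consequences for truncations}

The $N$-scaling of~\cite[Section~2.2.3]{ELS} assigns the size $N^{1-n}$ to the coupling $u_{2n}$. We can now say on which range of scales the Green functions determine a quantity of that size.

\begin{corollary}\label{cor}
Suppose $A=rI$ and $n\ge2$. Then $\amb_{2n}(k)=o(N^{1-n})$ if and only if
\begin{equation}
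r<r_{2n}:=\frac{2}{e^{2(n-1)\sigma_*^2}-1}.
\end{equation}
If $r\ge r_4$, then for large $N$ the quartic vertex in the direction $\omega_*$ takes both signs among compatible theories.
\end{corollary}

\begin{proof}
The condition $r<r_{2n}$ means $\theta(r)>n-1$, and then (a) applies. Otherwise (b) gives $N^{n-1}a_N\to\infty$. The last assertion follows from this and (c).
\end{proof}

The simulations of~\cite[Appendix~A]{ELS} use $d=1$, $\sigma_b=\sigma_W=1$ and $|x|\le0.01$. For these values $r_4\approx0.31$ and $r_6\approx0.037$. For one mode with propagator $1/m_0^2$ and regulator $k^2$, we have $r=k^2/m_0^2$. At large width, the sextic coupling is therefore lost at $k\approx0.19\,m_0$ and the quartic coupling at $k\approx0.56\,m_0$. Since $r_{2n}$ decreases exponentially in $n$, the terms added by a higher truncation are determined on ever shorter ranges of scales.

\subsection{Litim's regulator on a large lattice}

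We now take the data-space of~\cite[Section~2.1.3]{ELS},
\begin{equation}
\D=a_0\{-N_0,\dots,N_0-1\}^d,\qquad L=2a_0N_0,
\end{equation}
and observe the field at every site. Then
\begin{equation}
\sigma_*^2=\sigma_b^2+\sigma_W^2L^2/4.
\end{equation}
Let $R_k$ be Litim's regulator~\cite{Litim}. It is diagonal in the discrete Fourier basis, with eigenvalues $\max(k^2-p^2,0)$ for $p\in\frac{2\pi}L\{-N_0,\dots,N_0-1\}^d$. Let $u_4(k)$ be the fourth derivative of $\Gamma_k$ along constant fields, divided by the number of sites.

\begin{proposition}\label{prop:lattice}
Fix $d$ and positive $a_0,\sigma_W,\sigma_b,k$. There are constants $c_1,c_2>0$, independent of $L$, with the following property. For every $L$ and $n\ge0$, and for all sufficiently large $N$ (depending on $L$ and $n$),
\begin{equation}
N^{-c_2/\sigma_*^2}\le\amb_{2n}(k)\le N^{-c_1/\sigma_*^2}.
\end{equation}
If $L$ is so large that $\sigma_*^2>c_2$, then for large $N$ there are compatible theories with $u_4(k)>0$ and compatible theories with $u_4(k)<0$.
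\end{proposition}

The flow equations of~\cite{ELS} are derived for $L$ large compared with the correlation length. Proposition~\ref{prop:lattice} shows that, at any fixed $k>0$, the exponent vanishes like $L^{-2}$ in that regime. The ambiguity then exceeds the $1/N$ interaction of the network.

\section{Flowing back from the infrared: the whole data-space}\label{sec:continuum}

We keep the regulator on the same $M$ modes, but we grant more information. Let $\amb^\infty_{2n}(k)$ be defined like $\amb_{2n}(k)$, with a smaller class of theories. The supremum now runs over random fields on $\R^d$ that are symmetric under $f\to-f$ and have the Green functions of \eqref{eq:net} at all points and all orders.

\begin{proposition}\label{prop:continuum}
Fix $\sigma_W,\sigma_b>0$, the modes and a positive definite regulator. For each fixed $n\ge0$, as $N\to\infty$,
\begin{equation}
\amb^\infty_{2n}(k)\le\exp\Big(-\frac{\log^2N}{8\sigma_*^2}+O(\log N)\Big).
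\end{equation}
For $n=0$ this is an equality. It is attained by the network \eqref{eq:net} with independent neurons in which the Gaussian density of each $b_i$ is multiplied by
\begin{equation}\label{eq:stieltjes}
1+\tfrac12\sin\frac{\pi b_i}{2\sigma_b^2}.
\end{equation}
\end{proposition}

The gain comes from the fact that linear combinations of field values at many points can separate the neurons from one another. Each neuron can then be approximated by polynomials on its own.

The perturbation \eqref{eq:stieltjes} is that of Stieltjes~\cite{Stieltjes}. It preserves the Green functions for all $N$ and all $\sigma_W$ at once. The active RG of~\cite{ELS} follows the infrared couplings as $\sigma_W$ varies, so it cannot tell the two networks apart.

\section{Conclusion and outlooks}

For the Gauss-net with $\sigma_b>0$, we have measured what the infrared Green functions determine about the passive flow. On a fixed finite set of inputs, and for a regulator acting on the outermost one, they determine it only up to a power of $N$. We found this power exactly for one mode and for regulators proportional to the inverse propagator. For Litim's regulator on a large lattice, we found it up to a constant factor.

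These results do not prevent one from computing the flow of the network from its parameters. They show that such a computation uses information absent from the Green functions. In particular, the $N$-scaling of the \emph{running} couplings, which justifies the sextic truncation, is an additional hypothesis. The effect also depends on the activation and not only on the kernel. The cosine network~\cite{TASI} has the same propagator, but its output has exponential moments, so its Green functions determine its law.

Two questions remain open. For a general regulator we have only placed the exponent between $\theta(r)$ and $\theta(r_*)$. Moreover, all our statements take $N\to\infty$ at fixed data. We have not described the crossover between Propositions~\ref{prop:main} and~\ref{prop:continuum} when the number of inputs grows with the width.

\appendix

\section{Proofs and technical discussions}\label{app}

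\subsection{Preliminary estimates}

We write $\ell:=\log N$ and take $N$ large. Positive constants $c,C$ may depend on the fixed data, but not on $N$ or on the degrees $m,\nu,p$ below. We have
\begin{equation}
Y=\frac1{\sqrt N}\sum_{i=1}^N\epsilon_ih_i,\qquad h_i=e^{b_i}g(w_i),\qquad g(w)=\sum_{x\in\D}e^{w\cdot x}v_x,
\end{equation}
where $v_x=\sigma_We^{-\sigma_b^2-s^2|x|^2}\K^{-1/2}\beta_x\neq0$. A generic neuron is denoted by $(\epsilon,b,w,h)$, and $\E hh^\top=I$.

Given the $h_i$, the vector $Y$ is centered Gaussian with covariance $\Sigma:=N^{-1}\sum_ih_ih_i^\top$. For $\omega\ne0$, the analytic function $\omega\cdot g$ is not identically zero, so it vanishes only on a null set. Hence $\Sigma$ is almost surely invertible for $N\ge M$, and $Y$ has a density.

Minkowski's inequality gives
\begin{equation}\label{eq:hp}
\|h\|_{L^p}\le Ce^{\sigma_*^2p/2},\qquad p\ge1.
\end{equation}
We use Rosenthal's inequality in the following form~\cite{JSZ}. For independent, identically distributed, centered $X_i$ and $p\ge2$,
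\[
\Big\|\sum_{i\le N}X_i\Big\|_{L^p}\le Cp\,\big(N^{1/2}\|X_1\|_{L^2}+N^{1/p}\|X_1\|_{L^p}\big),
\]
with an absolute constant $C$. Applied to the entries of $\Sigma-I$, it yields
\begin{equation}\label{eq:ros}
\big(\E\|\Sigma-I\|^p\big)^{1/p}\le Cp\,\big(N^{-1/2}+N^{1/p-1}e^{2\sigma_*^2p}\big).
\end{equation}

For $m>0$ let $B_m:=\{w:|w-ms^2x_*|\le1\}$. Since $x_*$ has largest norm, $x_*\cdot(x_*-x)\ge|x_*-x|^2/2$ for all $x\in\D$. Therefore, for large $m$,
\begin{equation}\label{eq:Bm}
g(w)=e^{w\cdot x_*}\big(v_{x_*}+O(e^{-cm})\big)\qquad\text{uniformly on }B_m.
\end{equation}

Define the regulated moments
\[
\mm_{2n}[\mu']:=\int y^{\otimes2n}e^{-y\cdot Ay/2}\,d\mu'(y),
\]
and put $G:=(I+A)^{-1}$. For the free theory, $\mm_0=(\det G)^{1/2}$ and $\mm_2=\mm_0G$. For an even theory, with $\mathsf G:=\mm_2/\mm_0$, the Legendre transform gives
\[
\Gamma_k^{(0)}=-\log\mm_0,\qquad\Gamma_k^{(2)}=\mathsf G^{-1}-A,\qquad
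\Gamma_k^{(2n)}=-(\mathsf G^{-1})^{\otimes2n}\,\frac{\mm_{2n}}{\mm_0}+\cdots\quad(n\ge2).
\]
The omitted terms are rational in $\mm_0,\dots,\mm_{2n-2}$ and regular when $\mm_0>0$ and $\mathsf G$ is invertible. So $\Gamma_k^{(2n)}$ is a smooth function of $(\mm_0,\dots,\mm_{2n})$ near the free values. At those values, for every $n\ge0$,
\begin{equation}\label{eq:top}
\frac{\partial\Gamma_k^{(2n)}}{\partial\mm_{2n}}=-(\det G)^{-1/2}\,(G^{-1})^{\otimes2n}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:main}(c)}

Let $\Phi(\Sigma)$ be the regulated moment of order $2n$ of $\mathcal N(0,\Sigma)$. This function is smooth near $I$ and bounded by $C(1+\|\Sigma\|)^n$. Hence
\[
\|\Phi(\Sigma)-\Phi(I)-\Phi'(I)(\Sigma-I)\|\le C\big(\|\Sigma-I\|^2+\|\Sigma-I\|^{n+2}\big).
\]
Take expectations, and use $\E\Sigma=I$ and \eqref{eq:ros} with fixed $p$. We get, for every $n\ge0$,
\begin{equation}\label{eq:free}
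\mm_{2n}[\mu]=\mm_{2n}[\gamma]+O(1/N).
\end{equation}
The free vertices vanish for $n\ge2$, which proves (c). \qed

\subsection{Proof of Proposition~\ref{prop:main}(a)}

Let $\He_j$ be the monic Hermite polynomials for the standard Gaussian law. Define
\[
\mathcal K_\nu(z):=\sum_{j=0}^\nu\frac{|\He_j(z)|^2}{j!},\qquad
\mathcal L_\nu(t):=\sum_{l=0}^\nu\binom\nu l\frac{t^{2l}}{l!}.
\]

\begin{lemma}\label{lem:moments}
Let $\nu:=\lfloor(\ell-2\log\ell)/(2\sigma_*^2)\rfloor$. For fixed $n$, uniformly over unit vectors $\omega$,
\[
\E\big[(1+|Y|^2)^n\,\mathcal K_\nu(\omega\cdot Y)\big]\le C\nu^{n+1}.
\]
\end{lemma}

\begin{proof}
Condition on $\Sigma$ and write $Y=\Sigma^{1/2}X$, with $X$ standard Gaussian. Put $V=\omega\cdot\Sigma\omega$. We use the standard identities
\[
\frac{\He_j^2}{j!}=\sum_{l=0}^j\binom jl\frac{\He_{2l}}{l!},\qquad
\E[\He_{2l}(\omega\cdot Y)\mid\Sigma]=(2l-1)!!\,(V-1)^l.
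\]
Since $(2l-1)!!\le2^ll!$, they give
\[
\E\big[\He_j(\omega\cdot Y)^2/j!\mid\Sigma\big]\le(1+2\|\Sigma-I\|)^j.
\]

If $P$ is a polynomial of degree at most $\nu$, the Hermite recurrence gives $\|X_iP(X)\|_{L^2}\le2\sqrt{\nu+1}\,\|P(X)\|_{L^2}$. By iteration,
\[
\E[(1+|X|^2)^nP(X)^2]\le C\nu^n\,\E P(X)^2.
\]
Also $1+|Y|^2\le2(1+2\|\Sigma-I\|)(1+|X|^2)$. The quantity in the lemma is therefore at most $C\nu^{n+1}\,\E(1+2\|\Sigma-I\|)^p$, with $p=\nu+n$.

For this $p$ we have $N^{1/p}\le C$ and $e^{2\sigma_*^2p}\le CN/\ell^2$. So the right-hand side of \eqref{eq:ros} is at most $C/\ell$. The last expectation is then at most $(1+C/\ell)^p$, which is bounded.
\end{proof}

\begin{lemma}\label{lem:fourier}
Let $\Delta$ be a signed measure on $\R$ with finite absolute moments of all orders, which annihilates every polynomial. For $\nu\ge1$, $\tau\in\R$ and $t>0$,
\[
\Big|\int e^{i\tau y}\,d\Delta(y)\Big|\le\frac{e^{|\tau|t}}{t\,\mathcal L_{\nu-1}(t)}\int\mathcal K_\nu\,d|\Delta|.
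\]
\end{lemma}

\begin{proof}
Let $z=x\pm it$. Mehler's formula and the generating function of the Laguerre polynomials~\cite{Szego} read, for $|\varrho|<1$,
\[
\sum_j\varrho^j\frac{|\He_j(z)|^2}{j!}=\frac{e^{\varrho x^2/(1+\varrho)}\,e^{\varrho t^2/(1-\varrho)}}{\sqrt{1-\varrho^2}},\qquad
\sum_j\varrho^j\mathcal L_j(t)=\frac{e^{\varrho t^2/(1-\varrho)}}{1-\varrho}.
\]
Divide the first identity by $1-\varrho$ and compare with its value at $t=0$. Keeping the terms $j=0,1$ in the resulting sum gives
\begin{equation}\label{eq:mehler}
\mathcal K_\nu(z)=\sum_{j=0}^\nu\frac{\He_j(x)^2}{j!}\,\mathcal L_{\nu-j}(t)\ge(1+x^2)\,\mathcal L_{\nu-1}(t).
\end{equation}

Let $Q(y):=\big(\sum_{j\le\nu}\He_j(y)\He_j(\bar z)/j!\big)^2$. Then $Q(z)=\mathcal K_\nu(z)^2$, and $|Q(y)|\le\mathcal K_\nu(y)\mathcal K_\nu(z)$ by Cauchy--Schwarz. The quotient $(Q(z)-Q(y))/(z-y)$ is a polynomial in $y$, so $\Delta$ annihilates it. Hence
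\[
\Big|\int\frac{d\Delta(y)}{z-y}\Big|=\frac1{Q(z)}\Big|\int\frac{Q(y)\,d\Delta(y)}{z-y}\Big|\le\frac1{t\,\mathcal K_\nu(z)}\int\mathcal K_\nu\,d|\Delta|.
\]
For $\varepsilon>0$, represent $e^{i\tau y-\varepsilon y^2}$ by Cauchy's formula on the two lines $\operatorname{Im}z=\pm t$. On these lines its modulus is at most $e^{|\tau|t+\varepsilon t^2}$. Integrate against $\Delta$, use \eqref{eq:mehler} and $\int dx/(1+x^2)=\pi$, and let $\varepsilon\to0$.
\end{proof}

Let $\mu'$ be compatible and let $y^\alpha$ be a monomial of degree at most $2n$. For a unit vector $\omega$, let $\Delta$ be the image of $y^\alpha(\mu'-\mu)$ under $y\mapsto\omega\cdot y$. This measure annihilates all polynomials. Moreover, $|y^\alpha|\le(1+|y|^2)^n$, and the integrand in Lemma~\ref{lem:moments} is a polynomial, so it has the same integral under $\mu$ and $\mu'$. With $\nu$ as in that lemma, we obtain $\int\mathcal K_\nu\,d|\Delta|\le C\nu^{n+1}$.

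Now write $e^{-y\cdot Ay/2}=\E e^{i\zeta\cdot y}$ with $\zeta\sim\mathcal N(0,A)$. We have $\E e^{t|\zeta|}\le C(1+t)^Me^{rt^2/2}$. Lemma~\ref{lem:fourier}, applied in the direction of $\zeta$, gives for every $t>0$
\begin{equation}\label{eq:anyt}
\Big|\int y^\alpha e^{-y\cdot Ay/2}\,d(\mu'-\mu)\Big|\le C\nu^{n+1}\,\frac{(1+t)^Me^{rt^2/2}}{t\,\mathcal L_{\nu-1}(t)}.
\end{equation}

Choose $l$ to maximize $\binom{\nu-1}l(2/r)^l$. The maximum is at least $(1+2/r)^{\nu-1}/\nu$, so $l\ge1$ for large $N$. Take $t^2=2l/r$. Since $l!\le e\sqrt l\,(l/e)^l$ and $l=rt^2/2$,
\[
\mathcal L_{\nu-1}(t)\ge\binom{\nu-1}l\Big(\frac2r\Big)^l\frac{l^l}{l!}\ge\frac{(1+2/r)^{\nu-1}\,e^{rt^2/2}}{e\,\nu^{3/2}}.
\]
So \eqref{eq:anyt} is at most $\nu^C(1+2/r)^{-\nu}$, which is at most $\ell^{C'}N^{-\theta(r)}$, uniformly in $\mu'$. By \eqref{eq:free}, the regulated moments of all compatible theories are close to the free values. The vertices are Lipschitz functions of the moments there, and (a) follows. \qed

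\subsection{Proof of Proposition~\ref{prop:main}(b)}

Single out the last neuron, and write
\[
Y=Y_-+N^{-1/2}\epsilon\,e^bg(w),
\]
where $Y_-$ is the contribution of the other $N-1$ neurons. Let $p_Y$ and $p_-$ be the densities of $Y$ and $Y_-$.

\begin{lemma}\label{lem:dom}
For large $N$, we have $p_Y\ge c\varphi$ and $p_-\ge c\varphi$ on all of $\R^M$.
\end{lemma}

\begin{proof}
Write $y=|y|\omega$ with $|\omega|=1$. Let $\mathcal E$ be the event
\[
\omega\cdot(\Sigma-I)\omega\ge N^{-1/2}\ge2\|\Sigma-I\|^2.
\]
By Jensen's inequality in $w$, we have $\E(\omega\cdot h)^4\ge e^{4\sigma_b^2}$. So the variance of $(\omega\cdot h)^2$ is at least $e^{4\sigma_b^2}-1>0$. Its third moment is bounded by \eqref{eq:hp}. The Berry--Esseen theorem shows that the first inequality defining $\mathcal E$ has probability at least $c$, uniformly in $\omega$. By \eqref{eq:ros}, the second fails with probability $O(N^{-1/2})$. Hence $\PP(\mathcal E)\ge c/2$.

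On $\mathcal E$ we have $\|\Sigma-I\|\le1/2$, and
\[
\omega\cdot\Sigma^{-1}\omega\le1-\omega\cdot(\Sigma-I)\omega+2\|\Sigma-I\|^2\le1.
\]
The density of $\mathcal N(0,\Sigma)$ at $y$ is then at least $(3/2)^{-M/2}\varphi(y)$. Averaging over $\Sigma$ gives the claim for $p_Y$. Removing one neuron shifts the mean of $\Sigma$ by $O(1/N)$, and the same argument applies to $p_-$.
\end{proof}

Let $H_m$ be the Hermite polynomials with generating function $e^{2xt-t^2}$, and set
\[
\psi_m(x):=\frac{H_m(x)\,e^{-x^2/2}}{\sqrt{2^mm!}}.
\]
We have $|\psi_m|\le1$ on $\R$~\cite{Indritz}. Let $m$ be large and even, and put $\omega(w):=g(w)/|g(w)|$ on $B_m$. Let $\pi_m$ be the law of $\omega(w)$ after the law of $w$ is reweighted by $\mathbf 1_{B_m}|g|^m$ and normalized. By \eqref{eq:Bm}, $\pi_m$ is supported within $Ce^{-cm}$ of $\omega_*$. Define the even signed measure
\begin{equation}\label{eq:eta}
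d\eta(y):=\Big(\int\psi_m(\omega\cdot y)\,d\pi_m(\omega)\Big)\,d\gamma(y).
\end{equation}
Lemma~\ref{lem:dom} gives $|\eta|\le\gamma\le C\mu$. The next lemma is the key step: all the moments of $\eta$ can be reproduced by a very small multiple of $\mu$.

\begin{lemma}\label{lem:complete}
For every $\kappa>0$ there is a constant $D$ with the following property. Let $m$ be the least even integer above $\ell/\sigma_*^2+D$. For large $N$, there is an even function $\rho$ with $|\rho|\le N^{-\kappa}$ such that
\[
\int P\,d\eta=\int P\rho\,d\mu\qquad\text{for every polynomial }P.
\]
\end{lemma}

\begin{proof}
Consider the real function
\[
\chi_m(b):=\frac1{2\pi}\int_{-\pi}^\pi\exp\Big(\frac{\vartheta^2}{2\sigma_b^2}+\frac{i\vartheta b}{\sigma_b^2}-im\vartheta\Big)\,d\vartheta.
\]
It is bounded by $e^{\pi^2/(2\sigma_b^2)}$. A Gaussian integration gives $\E[\chi_m(b)e^{lb}]=\delta_{lm}\,e^{\sigma_b^2m^2/2}$ for all integers $l\ge0$. Expand $P(Y)$ in powers of $e^b$ and average over $b$ and $\epsilon$. Only the term of degree $m$ survives, and $\E\epsilon^m/m!=1/m!!$. So, for $w\in B_m$,
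\begin{equation}\label{eq:extract}
\E\big[\chi_m(b)P(Y)\mid Y_-,w\big]=\frac{N^{-m/2}e^{\sigma_b^2m^2/2}\,|g(w)|^m}{m!!}\;\partial_{\omega(w)}^mP(Y_-).
\end{equation}
On the other side, Rodrigues' formula and $m$ integrations by parts give, for a unit vector $\omega$,
\begin{equation}\label{eq:rodrigues}
\int P(y)\,\psi_m(\omega\cdot y)\,d\gamma(y)=\frac1{\sqrt{2^mm!}}\int\partial_\omega^mP(y)\,e^{-(\omega\cdot y)^2/2}\,d\gamma(y).
\end{equation}

Put $\Lambda_m:=N^{-m/2}e^{\sigma_b^2m^2/2}\,\E[\mathbf 1_{B_m}|g|^m]$, and define
\[
\Theta:=\frac{m!!}{\Lambda_m\sqrt{2^mm!}}\;\mathbf 1_{B_m}(w)\,\chi_m(b)\,e^{-(\omega(w)\cdot Y_-)^2/2}\,\frac{\varphi(Y_-)}{p_-(Y_-)}.
\]
The variables $Y_-$ and $w$ are independent. Equations \eqref{eq:extract} and \eqref{eq:rodrigues} therefore give $\E[\Theta P(Y)]=\int P\,d\eta$ for every polynomial $P$.

It remains to bound $\Theta$. We have $m!!=2^{m/2}(m/2)!\le\sqrt{2^mm!}$, so Lemma~\ref{lem:dom} gives $|\Theta|\le C/\Lambda_m$. By \eqref{eq:Bm} and a shift of the Gaussian variable $w$,
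\[
\E[\mathbf 1_{B_m}|g|^m]\ge c^m\,\E[\mathbf 1_{B_m}e^{mw\cdot x_*}]=c^m\,e^{m^2s^2|x_*|^2/2}\,\PP(|w|\le1).
\]
Consequently,
\[
|\Theta|\le\big(CN^{1/2}e^{-\sigma_*^2m/2}\big)^m\le\big(Ce^{-\sigma_*^2D/2}\big)^m,
\]
with $C$ independent of $D$. For $D$ large enough, this is at most $N^{-\kappa}$. Take for $\rho$ the even part of $y\mapsto\E[\Theta\mid Y=y]$. Passing to the even part preserves the identity, because $\mu$ and $\eta$ are even.
\end{proof}

Apply the lemma with $\kappa=\theta(r_*)+1$, and set
\begin{equation}
\mu^\pm:=\mu\pm\lambda(\eta-\rho\mu).
\end{equation}
Since $|\eta-\rho\mu|\le C\mu$, a small constant $\lambda>0$ ensures $e^{-\delta}\le d\mu^\pm/d\mu\le e^\delta$. These measures are even and have all the moments of $\mu$, including total mass one. They are thus compatible theories.

We now compute the regulated moments of $\eta$. After the regulator and the source are inserted, $\gamma$ becomes $(\det G)^{1/2}e^{j\cdot Gj/2}\,\mathcal N(Gj,G)$. Hence
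\begin{equation}\label{eq:Zeta}
\int e^{-y\cdot Ay/2+j\cdot y}\,d\eta=(\det G)^{1/2}e^{j\cdot Gj/2}\int J_{\omega\cdot G\omega}(\omega\cdot Gj)\,d\pi_m(\omega),
\end{equation}
where $J_v(z):=\E\psi_m(X)$ for $X\sim\mathcal N(z,v)$. For $0<v<1$ and $q=(1-v)/(1+v)$, a Gaussian integration gives
\[
\E e^{2Xt-t^2-X^2/2}=\frac1{\sqrt{1+v}}\exp\Big(-\frac{z^2}{2+2v}+\frac{2zt}{1+v}-qt^2\Big).
\]
The coefficient of $t^m$ yields
\begin{equation}\label{eq:J}
J_v(z)=\frac{q^{m/2}\,e^{-z^2/(2+2v)}}{\sqrt{1+v}\,\sqrt{2^mm!}}\;H_m\Big(\frac z{\sqrt{1-v^2}}\Big).
\end{equation}

On the support of $\pi_m$, we have $\omega\cdot G\omega=v_*+O(e^{-cm})$, where $v_*:=1/(1+r_*)\in(0,1)$. So $q^{m/2}=(1+o(1))(1+2/r_*)^{-m/2}$ there. For even $m$ and fixed $n$,
\[
\frac{H_m(0)^2}{2^mm!}=2^{-m}\binom m{m/2}\asymp m^{-1/2},\qquad
H_m^{(2n)}(0)=(1+o(1))(-2m)^nH_m(0).
\]
Since $m=\ell/\sigma_*^2+O(1)$, the number $J_*:=J_{v_*}(0)$ satisfies $|J_*|\asymp\ell^{-1/4}N^{-\theta(r_*)}$.

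Differentiate \eqref{eq:Zeta} $2n$ times at $j=0$. In the leading term all the derivatives fall on $H_m$, so
\[
\mm_{2n}[\eta]=(\det G)^{1/2}J_*\Big[\Big(\frac{-2m}{1-v_*^2}\Big)^n(G\omega_*)^{\otimes2n}+o(m^n)\Big].
\]
The regulated moments of $\eta$ of lower order are $O(|J_*|m^{n-1})$. Those of $\rho\mu$ are $O(N^{-\kappa})=o(|J_*|)$. All these quantities tend to zero. By \eqref{eq:free}, \eqref{eq:top} and the mean value theorem,
\[
\Gamma_k^{(2n)}[\mu^\pm]-\Gamma_k^{(2n)}[\mu]=\mp\lambda J_*\Big(\frac{-2m}{1-v_*^2}\Big)^n\big(\omega_*^{\otimes2n}+o(1)\big).
\]
This is \eqref{eq:lower}, after exchanging the labels $\pm$ if necessary. \qed

\subsection{Proof of Proposition~\ref{prop:lattice}}

In this proof $c$ and $C$ do not depend on $L$. The input $x_*$ is the corner $-\frac L2(1,\dots,1)$. We have $\K=\sigma_W^2\,T^{\otimes d}$, where
\[
T_{ij}=e^{-s^2a_0^2(i-j)^2/2},\qquad0\le i,j<2N_0.
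\]
The matrix $T$ is the Gram matrix of the monomials $z^j$ on the unit circle, for the weight $\sum_{j\in\mathbb Z}e^{-s^2a_0^2j^2/2}z^j$. This weight is continuous, and it is strictly positive by Poisson summation. So the spectrum of $\K$ lies in an interval $[c,C]$. Since $\|R_k\|=k^2$, it follows that $r\le C$.

Each diagonal entry of $R_k$ is the average of $\max(k^2-p^2,0)$ over the allowed momenta. This average is positive for every $L$ and converges to a positive integral as $L\to\infty$. It is therefore at least $c$, and
\[
\frac{r_*}{1+r_*}=\omega_*\cdot A(I+A)^{-1}\omega_*\ge\frac{\omega_*\cdot A\omega_*}{1+r}=\frac{(R_k)_{x_*x_*}}{(1+r)\,(\K^{-1})_{x_*x_*}}\ge c.
\]
We conclude that $c/\sigma_*^2\le\theta(r)\le\theta(r_*)\le C/\sigma_*^2$. Proposition~\ref{prop:main} gives the stated bounds, with $c_1=c/2$ and $c_2=2C$ to absorb the logarithms.

If $\sigma_*^2>c_2$, then $\theta(r_*)<1$, so $Na_N\to\infty$. The constant field $\mathbf 1$ corresponds to $\Psi=\K^{-1/2}\mathbf 1$. By parts (b) and (c) of Proposition~\ref{prop:main}, the couplings $u_4(k)$ of $\mu^+$ and $\mu^-$ have opposite signs for large $N$, provided that $\omega_*\cdot\Psi\ne0$.

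Now $\omega_*\cdot\Psi$ is a positive multiple of $P(1)^d$, where $P(z):=\sum_j(T^{-1})_{0j}z^j$. The nonvanishing of $P(1)$ is a standard fact from linear prediction, and we recall its proof. The nonzero polynomial $P$ is orthogonal to $z,\dots,z^{2N_0-1}$. Suppose that $P=(1-z)Q$. Then $Q=P+zQ$ with $P\perp zQ$. This gives $\|Q\|^2=\|P\|^2+\|Q\|^2$, which is impossible. \qed

\subsection{Proof of Proposition~\ref{prop:continuum}}

\paragraph{Upper bound.}
Let $f'$ be a field with the same Green functions as $f$, and let $Y'$ be its vector of normalized modes. Let $\mathcal V$ be the linear span of the functions $w\mapsto e^{w\cdot x}$, for $x\in\R^d$. It is dense in $L^p$ of the law of $w$ for every finite $p>1$, by uniqueness of the Laplace transform. For any function $G_0$ of $w$, put
\[
X(G_0):=N^{-1/2}\sum_i\epsilon_ie^{b_i}G_0(w_i).
\]
If $G_0\in\mathcal V$, this is a fixed linear combination of finitely many values of $f$. The same combination is then defined for $f'$.

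Fix $\zeta\in\R^M$ and an even integer $m\ge2$. Let $g_1,\dots,g_J\in\mathcal V$ have sum $\zeta\cdot g$, and put $X_j=X(g_j)$, so that $\sum_jX_j=\zeta\cdot Y$. Let $\mathcal T$ be the Taylor polynomial of $e^{ix}$ of degree $m-1$. Since $|e^{ix}-\mathcal T(x)|\le x^m/m!$ for real $x$,
\[
\Big|e^{i\sum_jX_j}-\prod_j\mathcal T(X_j)\Big|\le\prod_j\Big(1+\frac{X_j^m}{m!}\Big)-1.
\]
The same inequality holds for $f'$. Both products are polynomials in the field, so they have the same means for $f$ and $f'$. Therefore
\begin{equation}\label{eq:cells}
\big|\E e^{i\zeta\cdot Y'}-\E e^{i\zeta\cdot Y}\big|\le2\,\E\prod_j\Big(1+\frac{X_j^m}{m!}\Big)-2.
\end{equation}

The right-hand side involves only the original network, and we take two limits in it. First, let $U_1,\dots,U_J$ be a Borel partition of $\R^d$. Let $g_j\to(\zeta\cdot g)\mathbf 1_{U_j}$ in $L^{mJ}$, keeping the sum of the $g_j$ fixed. By H\"older's inequality, \eqref{eq:cells} holds with these limits in place of the $g_j$.

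Second, take a sequence of finite partitions that eventually separate any two points. Almost surely, the $w_i$ end up in distinct cells. At most $N$ factors differ from one, so the product is dominated by the integrable variable $\big(1+(\sum_i|\epsilon_i\,\zeta\cdot h_i|)^m\big)^N$. The mean of the product thus tends to $(1+\varepsilon)^N$, where
\[
\varepsilon:=\frac{N^{-m/2}\,\E(\zeta\cdot h)^m}{m!!}.
\]
The left-hand side of \eqref{eq:cells} is consequently at most $\min(2,\,2e^{N\varepsilon}-2)\le4N\varepsilon$.

Since $A$ is invertible, Gaussian integration by parts gives
\[
y^\alpha e^{-y\cdot Ay/2}=\E\big[Q_\alpha(\zeta)e^{i\zeta\cdot y}\big],\qquad\zeta\sim\mathcal N(0,A),
\]
for a polynomial $Q_\alpha$. Moreover, $\E[|Q_\alpha(\zeta)|\,|\zeta|^m]\le C^mm!!$. By \eqref{eq:hp}, the regulated moments of $Y$ and $Y'$ differ by at most
\[
4N\big(CN^{-1/2}e^{\sigma_*^2m/2}\big)^m.
\]
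For $m=\ell/(2\sigma_*^2)+O(1)$, this is $\exp(-\ell^2/(8\sigma_*^2)+O(\ell))$. The bound passes to the vertices as before.

\paragraph{Lower bound.}
Put $S(b):=\sin(\pi b/(2\sigma_b^2))$. For every integer $l\ge0$,
\[
\E[S(b)e^{2lb}]=e^{2l^2\sigma_b^2-\pi^2/(8\sigma_b^2)}\sin(\pi l)=0.
\]
The $\epsilon_i$ are symmetric, so the Green functions involve only even powers of each $e^{b_i}$. The factor \eqref{eq:stieltjes} therefore defines a probability law and leaves all Green functions unchanged.

For both networks, $Z_k[0]=\E\det(I+A\Sigma)^{-1/2}$. Single out one neuron, and let $\Sigma_-$ be the contribution of the others to $\Sigma$. Then
\[
\det(I+A\Sigma)=\det(I+A\Sigma_-)\,(1+te^{2b}),\qquad t:=\frac{g(w)\cdot(A^{-1}+\Sigma_-)^{-1}g(w)}N.
\]
For fixed $t>0$, we claim that
\begin{equation}\label{eq:cut}
\E\frac{S(b)}{\sqrt{1+te^{2b}}}=-e^{-\pi^2/(8\sigma_b^2)}\;\E\frac{\mathbf 1_{\{te^{2b}>1\}}}{\sqrt{te^{2b}-1}}.
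\end{equation}
Indeed, $e^{i\pi b/(2\sigma_b^2)}$ times the Gaussian density at $b$ equals $e^{-\pi^2/(8\sigma_b^2)}$ times that density at $b-i\pi/2$. The function $(1+te^{2b})^{-1/2}$ is holomorphic for $|\operatorname{Im}b|<\pi/2$, with an integrable singularity on the upper boundary. Shifting the contour to that boundary and taking the imaginary part gives \eqref{eq:cut}.

Now change the laws of the biases one at a time. By \eqref{eq:cut}, no step increases $Z_k[0]$. So it is enough to bound the decrease at the first step, where all the other biases are Gaussian.

Let $m=\ell/(2\sigma_*^2)+D$, and consider the event
\[
\|\Sigma_-\|\le2,\qquad w\in B_m,\qquad|b-m\sigma_b^2|\le1.
\]
Its probability is $\exp(-\sigma_*^2m^2/2+O(m))=\exp(-\ell^2/(8\sigma_*^2)+O(\ell))$. On this event, $\det(I+A\Sigma_-)\le C$. By \eqref{eq:Bm}, we also have
\[
te^{2b}\asymp\frac{e^{2\sigma_*^2m}}N=e^{2\sigma_*^2D},
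\]
with constants independent of $D$. For a large fixed $D$, the quantity $te^{2b}$ thus lies between $2$ and a constant. By \eqref{eq:cut}, the first step decreases $Z_k[0]$ by at least a constant times the probability of the event. Finally $Z_k[0]\le1$, so $-\log Z_k[0]$ changes by at least as much. \qed

\end{document}
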